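\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\gap}{gap}

\title{Minimax Regret for Parametric POMDPs\\ with a Default Exploration Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tiling algorithm of Filippi, Capp\'e and Garivier applies to Partially Observed Markov Decision Processes (POMDPs) whose parameter can be estimated by a costly default policy. Its regret bound at horizon $n$ is of order $(\log n)^{1/3}n^{2/3}$, whatever the number of optimal policies. We determine how far such a guarantee can be improved. With observed rewards, bounded transients and a parameter of dimension $d$, the minimax regret is of order $n^{(2d+2)/(3d+4)}(\log n)^{d/(3d+4)}$. The tiling rate is therefore optimal if and only if $d$ is at least of order $\log n$. We also find the optimal dependence on the smoothness of the long-term rewards and on the distance to the border of a policy zone. Finally, we show that $\sqrt n$ regret remains impossible when the transition probabilities are affine in the parameter: the minimax exponent is then $(2d+4)/(3d+8)$.
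\end{abstract}

\section{Introduction}
A secondary user who looks for idle channels must learn the primary traffic while trying to transmit. The measurements that are best for learning may be poor for transmitting. Filippi, Capp\'e and Garivier \cite{FCG} describe this situation by a POMDP with an unknown parameter $\theta$. A default policy estimates $\theta$, the parameter space is divided into zones that share an optimal policy, and long-term rewards are Lipschitz in $\theta$. Their tiling algorithm explores until the confidence region fits in a zone or in a thin frontier, and then commits to a policy. They give a worst-case regret bound of order $(\log n)^{1/3}n^{2/3}$, and a bound of order $\kappa^{-2}\log n$ at distance $\kappa$ from the border of a zone. Neither bound involves the number of zones, which is already infinite for a single channel.

Later work reaches $\sqrt n$ regret at the price of a dependence on the size of the model. One can treat finitely many candidate policies as the arms of a bandit \cite{Dai,Azar}, which gives about $\sqrt{mn}$ for $m$ policies. For restless Markov bandits, Ortner et al.\ \cite{Ortner} obtain $\sqrt n$ up to logarithms, with a constant that grows with the number of arms and states. Lipschitz bandit algorithms \cite{KSU} do not count policies, but they make no use of a default policy and pay $n^{(d+1)/(d+2)}$. In the other direction, costly informative actions are known to force $n^{2/3}$ regret when rewards are hidden \cite{CLS}, in high-dimensional sparse bandits \cite{HLW}, and for large feedback graphs \cite{KC}. The general theory of \cite{FKQR} relates regret to a complexity measure that has to be evaluated for each class of models. To our knowledge, none of these works gives the best guarantee under the hypotheses of \cite{FCG} when, as in channel access, the rewards are observed.

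We answer this question with upper and lower bounds for three classes of models.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
Hypotheses & Minimax regret & Tight up to\\ \hline
those of \cite[Theorem 1]{FCG} & $n^{\frac{2d+2}{3d+4}}(\log n)^{\frac d{3d+4}}$ & constants free of $d$\\
sub-Gaussian estimator, $s$-smooth rewards & $n^{\frac{2(d+s)}{sd+2d+4s}}$ & constants\\
sub-Gaussian estimator, affine transitions & $n^{\frac{2d+4}{3d+8}}$ & a factor $O(\log^2n)$
\end{tabular}
\end{center}
The lower bounds apply to all strategies, including those that never commit. In the second line $1\le s\le2$, and the exponent reaches $1/2$ only at $s=2$. For this class we also give one algorithm that is minimax and, among minimax algorithms, optimal at every margin $\kappa$. The third line contrasts with fully observed MDPs, where linearly parameterized transitions and a bounded diameter allow $\sqrt n$ regret, up to logarithms, for any number of states \cite{WZG}. Under partial observation, a single unknown probability can force $n^{6/11}$, although it can be estimated at the usual rate.

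Section~\ref{sec:model} sets out the model. Section~\ref{sec:algo} describes the algorithm and states the upper bounds. Section~\ref{sec:lower} constructs the examples that give the lower bounds. Proofs are in the appendices.

\section{The Parametric POMDP Model}\label{sec:model}
The parameter $\theta$ belongs to a known set $\Theta\subset[0,1]^d$, with the supremum norm $\|\cdot\|$. Starting from a fixed pair $(X_0,A_0)$, the hidden state $X_t$ is drawn from $Q_\theta(X_{t-1},A_{t-1};\cdot)$. In slot $t$ the user takes an action $A_t$, observes $f(X_t,A_t)$, and receives a reward $r_t=r(X_t,A_t)\in[0,1]$. Rewards are always observed. Everything except $\theta$ is known, including the horizon $n\ge3$.

Let $V^\pi_\theta$ be the long-term average reward of a policy $\pi$, and let $V^*_\theta$ be its supremum over $\pi$. The set $\Theta$ is partitioned into at most countably many zones, each with a policy that is optimal throughout the zone. We write $\Pi$ for the set of these policies, $Z(\theta)$ for the zone of $\theta$, and $\pi^*_\theta$ for its policy. The \emph{margin} $\kappa(\theta)$ is the distance from $\theta$ to $\Theta\setminus Z(\theta)$, capped at $1$. The regret of a possibly randomized strategy is
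\[
R_n(\theta)=nV^*_\theta-\E_\theta\sum_{t=1}^nr_t .
\]
The first assumption below is always in force. The others are invoked as needed.

\begin{assumption}[Transients]\label{a:H}
There is $H\ge1$ with the following property. Start any $\pi\in\Pi$ afresh after any history, number its rewards $r_1,r_2,\dots$, and let $\mathcal G_k$ be the whole observed history after $k$ of them. Then $\big|\E_\theta[\sum_{u=k+1}^l(r_u-V^\pi_\theta)\mid\mathcal G_k]\big|\le H$ for all $\theta$ and $0\le k<l$.
\end{assumption}

\begin{assumption}[Confidence regions]\label{a:region}
For all $n'\ge3$ and $t\le n'$, the first $t$ slots of a default policy $\pi_0$ yield a region that, under every $\theta$, contains $\theta$ and has diameter at most $c_1\sqrt{\log(n')/t}$, with probability at least $1-c_1'(n')^{-1/3}$.
\end{assumption}

\begin{assumption}[Sub-Gaussian estimator]\label{a:est}
There is $\sigma\ge1$ such that the first $t$ slots of $\pi_0$ yield $\hat\theta_t\in\Theta$ with $\P_\theta(\|\hat\theta_t-\theta\|>\sigma\sqrt{x/t})\le e^{-x}$ for all $\theta$, $t\ge1$ and $x\ge1$.
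\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
There are $s\in[1,2]$ and $L$ such that, for all $\pi\in\Pi$ and $\theta\in\Theta$, some vector $g^\pi_\theta$ with $\|g^\pi_\theta\|_1\le L$ satisfies
$|V^\pi_{\theta'}-V^\pi_\theta-\langle g^\pi_\theta,\theta'-\theta\rangle|\le L\|\theta'-\theta\|^s$ for all $\theta'\in\Theta$.
\end{assumption}

\begin{assumption}[Affine transitions]\label{a:affine}
$\Theta=[0,1]^d$ and $Q_\theta$ is affine in each coordinate of $\theta$.
\end{assumption}

Assumption~\ref{a:H} is a bounded-bias condition. It is not stated in \cite{FCG}, whose proofs pass directly from long-term to cumulated rewards. Under it, our regret differs from theirs by at most $H$. Assumption~\ref{a:region} is their Assumption~1, and Assumption~\ref{a:smooth} with $s=1$ is their Lipschitz condition. Assumption~\ref{a:est} implies Assumption~\ref{a:region}, and is the kind of tail bound used for their logarithmic result. Assumption~\ref{a:affine} holds when the unknowns are transition probabilities of independent components, as for Gilbert--Elliott channels with separate parameters.

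The remaining hypothesis of \cite{FCG}, the existence of frontier zones of size $\epsilon$, can always be met: take the traces on $\Theta$ of the cubes of side $2\epsilon$ with corners in $\epsilon\mathbb Z^d$.

\section{The Competing Tiles Algorithm}\label{sec:algo}
After exploring, the algorithm cuts a neighborhood of the estimate into tiles. The tiles then compete for the remaining slots on the basis of the rewards they earn.

\subsection{Competitions}
A \emph{competition} involves finitely many competitors. Competitor $j$ has an integer block length $b_j$ and a credit $c_j$. If it has played $N_j$ slots and earned $S_j$, its index is
\[
U_j=(S_j+c_j)/N_j ,
\]
with $U_j=+\infty$ when $N_j=0$. A competitor with the largest index plays one block, and this is repeated until the horizon. Policies are started afresh at each new block and at each change of policy. There are two kinds of competitor.

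A \emph{policy competitor} $(\pi,b)$ always plays $\pi\in\Pi$. Its credit is $b$.

A \emph{tile competitor} $(\phi,b)$ is given by a bounded map $\phi:\Pi\to\R^{d+1}$ and a block length $b=4^J$, $J\ge0$. It \emph{fits} $\theta$ if some $y\in\R^{d+1}$ satisfies
\[
|V^\pi_\theta-\langle\phi(\pi),y\rangle|\le L/b\qquad\text{for all }\pi\in\Pi .
\]
Put $G=2H+1$ and $D=(2d+3)(3G+L)$. The credit is $((d+1)(16D+H)+1)\,b$. Starting from $\Pi_0=\Pi$, the competitor spends its slots on stages $l=0,\dots,J-1$:
\begin{enumerate}
\item Choose $\pi^1,\dots,\pi^{d+1}\in\Pi_l$ such that each $\pi\in\Pi_l$ has $\phi(\pi)=\sum_ia_i(\pi)\phi(\pi^i)$ with $|a_i(\pi)|\le2$.
\item Play each $\pi^i$ for $n_l=2^J8^l$ slots, and let $\bar r_i$ be its average reward.
\item Set $\hat V(\pi)=\sum_ia_i(\pi)\bar r_i$ and $\Pi_{l+1}=\{\pi\in\Pi_l:\hat V(\pi)\ge\sup_{\Pi_l}\hat V-2D4^{-l}\}$.
\end{enumerate}
In the final stage $J$ it plays a fixed member of $\Pi_J$. For step 1, take in $\phi(\Pi_l)$ a basis of its span whose absolute determinant is at least half the supremum, apply Cramer's rule, and pad with zero coefficients.

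These ingredients have known origins. Step 1 is the barycentric spanner of \cite{AK}. Phased elimination with approximate features appears in \cite{LSW}, and local linear bandits under a master algorithm in \cite{LWS}. A bonus proportional to $1/N_j$ is used in \cite{SZZ}, and unequal guarantees for different arms are studied in \cite{Lat}.

\subsection{The Algorithm}\label{sec:CT}
Under Assumptions~\ref{a:est} and~\ref{a:smooth}, define
\[
\gamma=\frac{s(d+2)}{2(d+s)}\in\Big[\frac12,1\Big],\qquad W=n^{1/(1+\gamma)}=n^{\frac{2(d+s)}{sd+2d+4s}},\qquad x_t=1+4\log\frac Wt .
\]
Let $\bar T$ be the largest power of two not exceeding $W$. The algorithm follows $\pi_0$ until the first time $T\in\{1,2,4,\dots\}$ at which either $T=\bar T$ or the region
\[
\Delta_T=\{\theta'\in\Theta:\|\theta'-\hat\theta_T\|\le\sigma\sqrt{x_T/T}\}
\]
lies in a single zone. This is the stopping principle of \cite{FCG}.

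A competition follows. One competitor is $(\pi^*_{\hat\theta_T},\lceil n/T\rceil)$. The others are tiles. For every $k\ge0$ such that $w_k=2^kT^{-\gamma/s}\le1$, cover the ball of radius $2^k\sigma/\sqrt T$ around $\hat\theta_T$ by $\lceil2\sigma T^{\gamma/s-1/2}\rceil^d$ cubes of side $w_k$. In each cube that meets $\Theta$, pick $\theta'\in\Theta$. The cube enters the competition with $\phi(\pi)=(V^\pi_{\theta'},g^\pi_{\theta'})$ and with $b$ the largest power of four not exceeding $w_k^{-s}$. By Assumption~\ref{a:smooth}, it fits every parameter that it contains.

\subsection{Performance Analysis}
Define
\[
\Psi(\kappa)=\frac{\log(1+\kappa^2W)}{\kappa^2},\quad\Psi(0)=W,\qquad\Lambda=n^{\frac{2d+2}{3d+4}}(\log n)^{\frac d{3d+4}} .
\]
The following theorem is proved in Appendices~\ref{app:comp} and~\ref{app:upper}. Parts (b) and (c) use competitions preceded by an exploration phase of fixed length.

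\begin{theorem}\label{th:upper}
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a:est} and~\ref{a:smooth}, the algorithm of Section~\ref{sec:CT} satisfies $R_n(\theta)\le C\,\Psi(\kappa(\theta))\le CW$ for all $\theta$, where $C=C(d,H,L,\sigma)$.
\item[(b)] Under Assumptions~\ref{a:est} and~\ref{a:affine}, some strategy satisfies $R_n(\theta)\le Cn^{(2d+4)/(3d+8)}\log^2n$ for all $\theta$, where $C=C(d,H,\sigma)$. If $\theta$ is known to lie in $[\eta,1-\eta]^d$ with $\eta>0$, the bound becomes $C(d,H,\sigma,\eta)\sqrt n\log^2n$.
\item[(c)] Under Assumptions~\ref{a:region} and~\ref{a:smooth} with $s=1$, some strategy satisfies $R_n(\theta)\le C\Lambda$ for all $\theta$, where $C=C(H,L,c_1,c_1')$ does not depend on $d$.
\end{enumerate}
\end{theorem}

The rate $W$ balances three costs. Exploring for $t$ slots costs $t$. Settling for accuracy $\epsilon$ costs $n\epsilon$. About $(t^{-1/2}\epsilon^{-1/s})^d$ tiles remain plausible after exploration, and discarding one costs $1/\epsilon$. Part (b) needs no smoothness hypothesis, because bounded transients make $V^\pi_\theta$ almost twice differentiable in the variables $\arcsin\sqrt{\theta_k}$. This change of variables is singular at the boundary of $\Theta$, which is where the hard examples lie.

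\section{Lower Bounds for Channel Access}\label{sec:lower}
In our examples the user senses one channel per slot, and earns $1$ if it is idle and $0$ otherwise. The \emph{availability} of a channel is its probability of being idle. There is a \emph{reference} channel of availability $1/2$. There are \emph{pilot} channels, informative but poor, with availabilities in $[1/8,1/4]$. Finally there are many \emph{data} channels, each slightly better than the reference on a small set of parameters.

\subsection{Memoryless Channels}\label{sec:memoryless}
Fix $d$ and $s$, and let $\Theta=[0,1]^d$. The channels are independent and memoryless, which is the case $\alpha(i)=\beta(i)$ of the Gilbert--Elliott model. Pilot $k\le d$ has availability $(1+\theta_k)/8$, and $\pi_0$ senses the pilots in turn. For each scale $\delta\in\{4^{-1},4^{-2},\dots\}$, put
\[
q=\lceil2\delta^{-(2-s)/(d+s)}\rceil,\qquad w=\delta/q,\qquad\epsilon=w^s ,
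\]
and cut $[\delta,2\delta]^d$ into $q^d$ cubes of side $w$. The cube with center $a$ has a data channel of availability
\[
\frac12-\epsilon+2\epsilon\,\psi\Big(\frac{2(\theta-a)}w\Big),\qquad\psi(x)=\prod_{k=1}^d(1-x_k^2)_+^2 .
\]
The optimal policy always senses the best channel. Each data channel has its own zone, where its bump $\psi$ exceeds $1/2$, and the rest of $\Theta$ is the zone of the reference channel. The model does not depend on $n$. The next result is proved in Appendix~\ref{app:memoryless}.

\begin{theorem}\label{th:smooth}
This model satisfies Assumptions~\ref{a:H}--\ref{a:smooth} with constants that depend only on $d$. For every $n$ and every strategy,
\[
\sup_\theta R_n(\theta)\ge W/1600 .
\]
Moreover, let $K\ge1$ and $W\ge16(36K)^4$. Every strategy with $\sup_\theta R_n(\theta)\le KW$ satisfies
\[
\sup_{\theta:\,\kappa(\theta)\ge\kappa}R_n(\theta)\ge c_K\Psi(\kappa)\qquad\text{for all }0\le\kappa\le1/4,
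\]
where $c_K>0$ depends only on $K$.
\end{theorem}

Thus Theorem~\ref{th:upper}(a) cannot be improved at any margin without losing the minimax rate. For given $n$ and $\kappa$, the proof uses a single scale, so finitely many channels suffice. The worst-case bound uses a number of zones of order $W^2/n$. That many are needed, since Lemma~\ref{lem:comp} gives regret $O(\sqrt{mn})$ with $m$ zones.

\subsection{Channels Reallocated by the Primary Network}\label{sec:affine}
In the previous model the bumps were written into the parameterization. Here they are produced by the hidden dynamics. Fix an integer $q\ge2$ and put
\[
w=q^{-(d+3)},\qquad\epsilon=q^{-(d+4)},\qquad\ell=64d/\epsilon .
\]
Time is divided into frames of $\ell$ cycles, and each cycle has $2d$ slots. The position in the frame is observed. There is one pilot, which $\pi_0$ always senses, and one data channel for each $a\in\{1,\dots,q\}^d$. For $k=1,\dots,d$:
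\begin{itemize}
\item in slot $k$ of a cycle, a hidden primary request of type $k$ arrives with probability $\theta_k$, and the pilot has availability $1/8$;
\item in slot $d+k$, the pilot has availability $(1+\theta_k)/8$.
\end{itemize}
Let $S\in\mathbb N^d$ count the requests of each type during a frame. If $\|S/\ell-wa\|<w/2$ for some $a$, the primary network \emph{relieves} channel $a$ during the next frame. A data channel has availability $1/2+\epsilon$ when relieved and $1/2-\epsilon$ otherwise. No channel is relieved in the first frame. Requests are independent, and channel states are independent given their availabilities.

This is a finite POMDP. As in \cite{FCG}, the actions do not influence the state. Each slot involves a single draw that depends on $\theta$, so $Q_\theta$ is affine in $\theta$. Appendix~\ref{app:affine} proves the following.

\begin{theorem}\label{th:affine}
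This model has finitely many zones and satisfies Assumptions~\ref{a:H}--\ref{a:affine}, with $s=1$ and constants that depend only on $d$. If $n\ge q^{3d+8}$, every strategy has $\sup_\theta R_n(\theta)\ge q^{2d+4}/640$. In particular, for $n\ge2^{3d+8}$ and $q=\lfloor n^{1/(3d+8)}\rfloor$,
\[
\sup_\theta R_n(\theta)\ge c_d\,n^{(2d+4)/(3d+8)},\qquad c_d=4^{-(d+2)}/640 .
\]
\end{theorem}

The restriction to $[\eta,1-\eta]^d$ is used in \cite{FCG} to obtain confidence regions and Lipschitz rewards. Theorems~\ref{th:upper}(b) and~\ref{th:affine} show that it changes the minimax exponent even when both properties hold on the whole cube.

\subsection{Optimality of the Tiling Rate}
We now match Theorem~\ref{th:upper}(c), logarithm included. The constructions are in Appendix~\ref{app:log}. The first replaces the pilots by an action that reveals $\theta$ after being used many times. In the second, the pilots carry a weak codeword that names the best channel, a noisy version of the cheating code example discussed in \cite{FR}.

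\begin{theorem}\label{th:log}
Let $n\ge16$. The following models exist, are finite, and satisfy Assumptions~\ref{a:H}, \ref{a:region} and~\ref{a:smooth} with $s=1$ and absolute constants:
\begin{enumerate}
\item[(a)] for every $d\ge1$, a POMDP in which every strategy has $\sup_\theta R_n(\theta)\ge\Lambda/66$;
\item[(b)] for $d=\lceil24\log n\rceil$, a model of independent memoryless channels in which every strategy has $\sup_\theta R_n(\theta)\ge\frac18(\log n)^{1/3}n^{2/3}$.
\end{enumerate}
\end{theorem}

The ratio of $\Lambda$ to the tiling rate is $(n\log^2n)^{-2/(9d+12)}$. It stays bounded away from zero exactly when $d/\log n$ does.

\section{Conclusion}
As a guarantee that is uniform in the dimension, the rate $(\log n)^{1/3}n^{2/3}$ cannot be improved by any strategy. In each fixed dimension it can be improved by a power of $n$, which we have determined. Neither Lipschitz rewards nor affine transitions are enough for $\sqrt n$ regret.

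These are statements about bounds that do not depend on the size of the model. Our examples use many channels tied together by a few parameters, so they do not conflict with the $\sqrt n$ bounds known for a fixed set of independent channels. We have not addressed computational cost, and the factor $\log^2n$ between Theorems~\ref{th:upper}(b) and~\ref{th:affine} remains open.

\appendix
\section{Appendix: Regret of a Competition}\label{app:comp}
Fix $\theta$ and write $\gap(\pi)=V^*_\theta-V^\pi_\theta$. The \emph{loss} of a set of slots is the sum of $V^*_\theta-r_t$ over these slots.

\begin{lemma}\label{lem:comp}
Run a competition for at most $n$ slots after any history. Its conditional expected loss is at most
\begin{enumerate}
\item[(i)] $n\gap(\pi)+C(H)\,n/b_j+\sum_k(b_k+c_k)$, if $j$ is a policy competitor playing $\pi$;
\item[(ii)] $C(H)(1+n/b_j)+\sum_{k\ne j}(b_k+c_k)$, if in addition $\gap(\pi)=0$;
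\item[(iii)] $C(d,H,L)\,n/b_j+\sum_k(b_k+c_k)$, if $j$ is a tile competitor that fits $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=b_j$, and let $\chi$ be the largest value of $(V^*_\theta-U_j)_+$ at the start of a block of any competitor. When competitor $k$ starts its last block, $U_k\ge U_j\ge V^*_\theta-\chi$. Its loss so far is therefore at most $c_k+N_k\chi$, and the last block adds at most $b_k$. Hence the total loss of any set $\mathcal K$ of competitors is at most
\begin{equation}\label{eq:path}
n\chi+\sum_{k\in\mathcal K}(b_k+c_k).
\end{equation}
It remains to bound $\E\chi$.

A \emph{run} is a stretch of slots in which $j$ plays one policy $\pi$ without restarting it. Its planned length $l$ is known when it begins. Let $\Sigma=\sum_{u\le l}(r_u-V^\pi_\theta)$, imagining the run completed if the horizon interrupts it. By Assumption~\ref{a:H}, the increments of $\E[\Sigma\mid\mathcal G_k]$ are bounded by $G=2H+1$, and over a complete run their sum differs from $\Sigma$ by at most $H$. Let $M_t$ be the sum of these increments over all slots of $j$ up to time $t$. By Hoeffding's lemma, $\exp(\lambda M_t-\lambda^2G^2N_j(t)/2)$ is a supermartingale for each real $\lambda$. Put
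\[
\zeta=\sup_{t:\,N_j(t)>0}(-M_t-b)_+/N_j(t).
\]
The maximal inequality with $\lambda=-2z/G^2$ gives $\P(\zeta>z)\le e^{-2bz/G^2}$. Thus $\E\zeta\le G^2/(2b)$.

\emph{Policy competitor.} At the end of a block, $S_j\ge N_jV^\pi_\theta+M_t-HN_j/b$. Hence $\chi\le\gap(\pi)+H/b+\zeta$, and \eqref{eq:path} gives (i). For (ii), apply \eqref{eq:path} to the competitors other than $j$. Competitor $j$ plays at most $\lceil n/b\rceil$ blocks, each with conditional expected loss at most $H$.

\emph{Tile competitor.} Call stage $l<J$ \emph{bad} if it is completed and $|\bar r_i-V^{\pi^i}_\theta|>3G4^{-l}$ for some $i$. The $n_l$ slots of $\pi^i$ form at most $n_l/b+2$ runs. So $\bar r_i-V^{\pi^i}_\theta$ differs from the average martingale increment over these slots by at most $H(1/b+2/n_l)\le2G4^{-l}$. The same supermartingale, restricted to these slots, gives
\[
\P(\text{stage $l$ is bad})\le2(d+1)\exp(-n_l16^{-l}/2)=2(d+1)\exp(-2^{J-l-1}).
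\]
Let $l_*$ be the first bad stage, with $l_*=J$ if there is none. Summing over $l$ yields $\E4^{-l_*}\le C(d)/b$.

If a completed stage $l$ is not bad, then every $\pi\in\Pi_l$ satisfies
\[
|\hat V(\pi)-V^\pi_\theta|\le2(d+1)(3G4^{-l}+L/b)+L/b\le D4^{-l}.
\]
By induction, for each stage $l\le l_*$ that is reached, $\Pi_l$ contains $\pi^*_\theta$ and all its members have gap at most $16D4^{-l}$. The sets $\Pi_l$ decrease, so later stages have gaps at most $16D4^{-l_*}$. Now $\sum_{l<J}n_l4^{-l}\le b$, and at the end of a block the number of runs is at most $N_j/b+(d+1)J\le N_j/b+(d+1)b$. Therefore, at the end of a block,
\[
N_jV^*_\theta-S_j\le(d+1)(16D+H)\,b+N_j(16D4^{-l_*}+H/b)-M_t .
\]
By the choice of the credit, $\chi\le16D4^{-l_*}+H/b+\zeta$. This proves (iii).
\end{proof}

\section{Appendix: Proof of Theorem~\ref{th:upper}}\label{app:upper}
\subsection*{Part (a)}
Since $\gamma/s\ge1/2$ and $d(\gamma/s-1/2)+\gamma=1$, the block lengths of the tiles sum to at most $2(2\sigma+1)^dT$. If $\hat\theta_T\in Z(\theta)$, Lemma~\ref{lem:comp}(ii) bounds the conditional expected loss of the competition by $CT$.

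In general, put $\xi_t=t\|\hat\theta_t-\theta\|^2/\sigma^2$ and let $k\ge0$ be the smallest integer with $4^k\ge\xi_T$. Then $w_k^s\le4T^{-\gamma}\max(1,\xi_T)$. The conditional expected loss is at most $C(T+nw_k^s)$. This follows from Lemma~\ref{lem:comp}(iii) if $w_k\le1$, and is trivial otherwise. Since $nT^{-\gamma}=W(W/T)^\gamma\le W^2/T$,
\begin{equation}\label{eq:dec}
R_n(\theta)\le C\,\E T+C\sum_te_t,\qquad e_t=\frac{W^2}t\,\E\big[\max(1,\xi_t);\,T=t,\ \hat\theta_t\notin Z(\theta)\big],
\end{equation}
where $t$ ranges over the powers of two up to $\bar T$. For $x\ge1$, Assumption~\ref{a:est} gives
\[
\E[\xi_t;\,\xi_t>x]\le(x+1)e^{-x}\le2e^{-x/2}.
\]
If $t<\bar T$, the event in $e_t$ implies $\theta\notin\Delta_t$, that is, $\xi_t>x_t$. Hence $e_t\le2t$. Also $e_{\bar T}\le8\bar T$, because $W\le2\bar T$ and $\E\max(1,\xi_{\bar T})\le2$. Thus $R_n(\theta)\le CW$. This proves the claim when $\kappa=\kappa(\theta)$ satisfies $\kappa^2W\le1$.

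Suppose that $\kappa^2W>1$. Let $y=1+4\log(\kappa^2W)$, and let $\tau$ be the smallest power of two with $\tau\ge8\sigma^2y/\kappa^2$. Consider $\tau\le t\le\bar T$, so that $x_t\le y$. If $\xi_t\le yt/\tau$, then both $\|\hat\theta_t-\theta\|$ and the radius of $\Delta_t$ are at most $\kappa/\sqrt8$, and $\Delta_t\subset Z(\theta)$. It follows that
\[
\P(T>t)\le e^{-t/\tau},\qquad e_t\le2W^2e^{-y/2}/t\le2\kappa^{-4}/t\le2\tau^2/t .
\]
For $t<\tau$ we still have $e_t\le8t$. Now \eqref{eq:dec} gives $R_n(\theta)\le C\tau\le C'\Psi(\kappa)$. \qed

\subsection*{Part (b)}
For $u\in\R^d$, write $\theta(u)=(\sin^2u_k)_{k\le d}$. The next lemma follows the dyadic method of Bernstein's inverse theorems in approximation theory.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{a:H} and~\ref{a:affine}, for each $\pi\in\Pi$ there is a smooth function $v^\pi:\R^d\to[0,1]$ such that $|v^\pi(u)-V^\pi_{\theta(u)}|\le H/n$. Its second derivative in any direction $h$ with $\|h\|\le1$ is bounded by $C_0\log^2n$, where $C_0=C_0(d,H)$.
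\end{lemma}

\begin{proof}
By Assumption~\ref{a:affine}, a transition can be simulated by drawing independent Bernoulli$(\theta_k)$ variables $\omega_k$ and applying $Q_\omega$. The expected reward of $\pi$ over the first $l$ slots is therefore
\[
\Gamma_l(u)=\sum_{\omega\in\{0,1\}^{l\times d}}F(\omega)\prod_{t,k}(\sin^2u_k)^{\omega_{tk}}(\cos^2u_k)^{1-\omega_{tk}},\qquad0\le F\le l,
\]
where $F$ does not depend on $u$. Fix real $u$ and $h$ with $\|h\|\le1$. Since $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$, we have
\[
|\Gamma_l(u+zh)|\le l\exp\big(2dl(\operatorname{Im}z)^2\big)\qquad(z\in\mathbb C).
\]
Consider the entire function $\varphi(z)=(\Gamma_{2l}-2\Gamma_l)(u+zh)$, and put $\lambda=\log(4l)\ge1$. On the real axis, $|\varphi|\le3H$ by Assumption~\ref{a:H}. On the strip $|\operatorname{Im}z|\le\sqrt{\lambda/(dl)}$, the last display gives $|\varphi|\le e^{5\lambda}$. By Hadamard's three-lines theorem, $|\varphi|\le3He^5$ when $|\operatorname{Im}z|\le(dl\lambda)^{-1/2}$. Cauchy's estimate then gives $|\varphi''(0)|\le6e^5Hdl\lambda$. It also bounds the second derivative of $\Gamma_1$ by $2e^2d$.

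Let $N$ be the power of two in $[n,2n)$. The function
\[
v^\pi=\frac{\Gamma_N}N=\Gamma_1+\sum_{l=1,2,4,\dots,N/2}\frac{\Gamma_{2l}-2\Gamma_l}{2l}
\]
has both properties.
\end{proof}

Put $B=n^{(2d+4)/(3d+8)}$. We may assume that $B\log^2n\le n$. Explore for $t=\lceil B\log^2n\rceil$ slots. With probability at least $1-1/n$, we have $\|\hat\theta_t-\theta\|\le\delta:=\sigma B^{-1/2}$. For $u,u'$ between $0$ and $\arcsin1$,
\[
|\sin^2u-\sin^2u'|=\sin|u-u'|\,\sin(u+u')\ge\sin^2(u-u')\ge(u-u')^2/4 .
\]
In the coordinates $u_k=\arcsin\sqrt{\theta_k}$, the confidence region thus lies in a cube of side $4\sqrt\delta$.

Let $b$ be the largest power of four not exceeding $n/(B\log^2n)$, and cover this cube by cubes of side $1/(\sqrt b\log n)$. A small cube with center $u'$ competes with block length $b$ and $\phi(\pi)=(v^\pi(u'),\nabla v^\pi(u'))$. This map is bounded, because $v^\pi$ and its second derivatives are. By Lemma~\ref{lem:smooth}, the competitor fits all parameters in its cube, with $L=C_0+H$. Since $nB^{-3/2}\ge1$, the block lengths sum to at most
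\[
b\,\lceil4\sqrt{\delta b}\log n\rceil^d\le C\,\frac nB\,(nB^{-3/2})^{d/2}=CB .
\]
Lemma~\ref{lem:comp}(iii) gives $R_n(\theta)\le t+1+C(n/b+B)\le C'B\log^2n$.

If $\theta$ is known to lie in $[\eta,1-\eta]^d$, take $B=\sqrt n$ and cover only the part of the confidence region in this set. In the coordinates $u$, this part has diameter at most $C(\eta)\delta$. Since $\delta\sqrt b\log n\le\sigma$, the number of cubes is bounded, and the same conclusion holds. \qed

\subsection*{Part (c)}
Let $q_*=(n\log^2n)^{1/(3d+4)}>1$. Then
\begin{equation}\label{eq:Lambda}
\Lambda^2=nq_*^d,\qquad\sqrt{\log(n)/\Lambda}=q_*\Lambda/n,\qquad\sqrt n\le\Lambda\le n .
\end{equation}
Explore for $\lceil\Lambda\rceil$ slots and apply Assumption~\ref{a:region} with $n'=n^3$. With probability at least $1-c_1'/n$, this places $\theta$ in a known cube of side $\sqrt3c_1q_*\Lambda/n$. Cut it into $\lfloor q_*\rfloor^d$ equal cubes. In each one that meets $\Theta$, pick $\theta'\in\Theta$ and enter the policy competitor $(\pi^*_{\theta'},\lceil n/\Lambda\rceil)$.

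Long-term rewards are $2L$-Lipschitz, so $\gap(\pi^*_{\theta'})\le4L\|\theta-\theta'\|$. For the cube that contains $\theta$, this is at most $8\sqrt3Lc_1\Lambda/n$. The block lengths and credits sum to at most $4q_*^dn/\Lambda=4\Lambda$. Lemma~\ref{lem:comp}(i) concludes the proof. \qed

\section{Appendix: Proof of Theorem~\ref{th:smooth}}\label{app:memoryless}
Let $\kl$ be the Bernoulli divergence. We use $\kl(p,p')\le10(p-p')^2$ on $[1/8,7/8]^2$, and $\kl(p,p')\ge p\log(1/p')-\log2$. We also use two standard facts \cite{GMS}. When channel states are independent across channels and slots, the divergence between two laws of the history is the expected sum, under the first law, of the divergences of the sensed channels. Moreover, $\KL(\P,\P')\ge\kl(\E Y,\E'Y)$ for every statistic $Y\in[0,1]$.

From now on, $N_j$ is the number of slots spent on channel $j$, and $N_{\rm p}$ is the number spent on pilots. We write $\P_j$ and $\E_j$ under a parameter $\theta_j$.

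\begin{lemma}\label{lem:change}
Consider memoryless channels, parameters $\theta_0,\dots,\theta_m$ with $m\ge2$, and $\epsilon\le1/4$. Suppose that under $\theta_0$ the best availability is $1/2$ and channels $1,\dots,m$ have availability $1/2-\epsilon$. Suppose that passing to $\theta_j$ raises channel $j$ to $1/2+\epsilon$, changes each pilot by at most $\delta$, and changes nothing else. Then every strategy satisfies
\[
\max_{j\ge1}R_n(\theta_j)\ge\frac{n\epsilon}4\exp\big(-80(\epsilon/m+\delta^2)R_n(\theta_0)\big).
\]
\end{lemma}

\begin{proof}
We have $R_n(\theta_0)\ge\epsilon\sum_j\E_0N_j+\E_0N_{\rm p}/4$. Choose $j$ that minimizes $\E_0N_j$. Then
\[
\KL(\P_0,\P_j)\le40\epsilon^2\E_0N_j+10\delta^2\E_0N_{\rm p}\le40(\epsilon/m+\delta^2)R_n(\theta_0).
\]
The statistic $Y=1-N_j/n$ has $\E_0Y\ge1/2$, so $\E_jY\ge\frac14e^{-2\KL(\P_0,\P_j)}$. Finally, $R_n(\theta_j)\ge n\epsilon\,\E_jY$.
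\end{proof}

\paragraph{Assumptions.} Assumption~\ref{a:H} holds because each optimal policy has i.i.d.\ rewards. For $t\ge2d$, each pilot has been sensed at least $t/(4d)$ times. Estimate $\theta_k$ by eight times the empirical mean minus one, clipped to $[0,1]$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\P_\theta(\|\hat\theta_t-\theta\|>z)\le2d\exp(-tz^2/(128d)).
\end{equation}
Assumption~\ref{a:est} follows with $\sigma^2=128d(1+\log2d)$, the case $t<2d$ being trivial.

The gradient of $\psi$ is bounded and Lipschitz. Its first-order Taylor remainder for an increment $h$ is thus at most $C_d\min(\|h\|,\|h\|^2)\le C_d\|h\|^s$. Since $\epsilon=w^s$, the availability of a data channel has remainder at most $8C_d\|h\|^s$ and gradient of order $w^{s-1}\le1$. This gives Assumption~\ref{a:smooth}.

\paragraph{Regret.} At scale $\delta$, the side $w$ lies between $\frac13\delta^{(d+2)/(d+s)}$ and $\frac12\delta^{(d+2)/(d+s)}$. With $m=q^d$, it follows that
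\[
\delta^{2\gamma}/9\le\epsilon\le1/8,\qquad\epsilon/m=w^{d+s}/\delta^d\le\delta^2 .
\]
The point $\theta^\delta=(3\delta,\dots,3\delta)$ is at distance at least $\delta$ from the support of every bump, at every scale. Hence $\kappa(\theta^\delta)\ge\delta$. Apply Lemma~\ref{lem:change} with $\theta_0=\theta^\delta$ and with the $m$ centers as alternatives. Writing $\bar R=\sup_\theta R_n(\theta)$ and using $n=W^{1+\gamma}$, we get
\begin{equation}\label{eq:trade}
\bar R\ge\frac W{36}(W\delta^2)^\gamma\exp\big(-160\,\delta^2R_n(\theta^\delta)\big).
\end{equation}

For the first claim, choose a scale with $1/16\le W\delta^2\le1$. Either $\bar R\ge W/160$, or \eqref{eq:trade} gives $\bar R\ge W/(576e)\ge W/1600$.

For the second claim, put $K'=(36K)^4$ and take the smallest scale $\delta\ge\max(\kappa,\sqrt{K'/W})$. Since $\gamma\ge1/2$ and $\bar R\le KW$, inequality \eqref{eq:trade} gives
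\[
R_n(\theta^\delta)\ge\frac1{160\delta^2}\log\frac{(W\delta^2)^{1/2}}{36K}\ge\frac{\log(W\delta^2)}{640\delta^2}\ge\frac{\Psi(\delta)}{1280}.
\]
If $\delta\le4\kappa$, then $\Psi(\delta)\ge\Psi(\kappa)/16$. Otherwise $\delta^2\le16K'/W$, and $\Psi(\delta)\ge\delta^{-2}\ge\Psi(\kappa)/(16K')$. \qed

\section{Appendix: Proof of Theorem~\ref{th:affine}}\label{app:affine}
\paragraph{Assumptions.} In each frame after the first, the identity of the relieved channel, possibly none, has the same law. It is independent of everything observed before the frame. An optimal policy therefore repeats a deterministic rule that maximizes the expected reward of one frame. This rule can avoid the pilot, which is worse than the reference channel and is independent of the relieved channel. There are finitely many rules, hence finitely many zones. When started within a frame, the policy senses the reference channel until the next frame begins.

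For such a policy $\pi$, all conditional mean rewards and $V^\pi_\theta$ lie in $[1/2-\epsilon,1/2+\epsilon]$. In the sum of Assumption~\ref{a:H}, only the first and last frames that it meets can have nonzero conditional mean. We can thus take $H=2\cdot2d\ell\cdot2\epsilon=512d^2$.

Given the requests of the preceding frame, the mean reward per slot of a frame lies in the same interval and does not depend on $\theta$. The laws of these $d\ell$ requests under $\theta$ and $\theta'$ are at total variation distance at most $d\ell\|\theta-\theta'\|$. Hence $V^\pi_\theta$ is Lipschitz with constant $2\epsilon d\ell=128d^2$. Finally, \eqref{eq:hoeff} holds for the pilot observations in slots $d+1,\dots,2d$ of the cycles, which gives Assumption~\ref{a:est}.

\paragraph{Regret.} Let $m=q^d$, $\theta_0=0$, and $\theta_j=wj$ for $j\in\{1,\dots,q\}^d$. Let $p_{ja}$ be the probability under $\theta_j$ that a frame leads to the relief of channel $a$. Under $\theta_j$, the variables $S_k/\ell$ are independent, with mean $wj_k$ and variance at most $wq/\ell=w^2/(64d)$. By Chebyshev's inequality,
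\[
\P_j\big(|S_k/\ell-wj_k|\ge(i-\tfrac12)w\big)\le\frac1{64d(i-\frac12)^2}\qquad(i\ge1).
\]
Since $2\sum_{i\ge1}(i-\frac12)^{-2}<10$, we obtain
\begin{equation}\label{eq:p}
p_{jj}\ge\frac{15}{16},\qquad\sum_jp_{ja}\le\Big(1+\frac{10}{64d}\Big)^d\le2 .
\end{equation}

Under $\theta_0$ no channel is ever relieved, so $R_n(\theta_0)\ge\epsilon\sum_a\E_0N_a+\E_0N_{\rm p}/4$. The law $\P_j$ is a mixture over the sequence of relieved channels. Given that sequence, channel states are independent. Their availabilities differ from those under $\theta_0$ by $2\epsilon$ on the relieved channel, by at most $qw$ on the pilot, and nowhere else. Convexity of the divergence in its second argument gives
\[
\KL(\P_0,\P_j)\le40\epsilon^2\sum_ap_{ja}\E_0N_a+10(qw)^2\E_0N_{\rm p}.
\]
We have $\epsilon/m=(qw)^2=q^{-(2d+4)}$. By \eqref{eq:p},
\[
\frac1m\sum_j\KL(\P_0,\P_j)\le80\,q^{-(2d+4)}R_n(\theta_0).
\]
Suppose that $R_n(\theta_0)\le q^{2d+4}/640$, since otherwise we are done. The average divergence is then at most $1/8$. The inequalities of Pinsker and Jensen give
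\[
\frac1m\sum_j\frac{\E_jN_j}n\le\frac1m+\frac14\le\frac34 .
\]
Fix $j$ with $\E_jN_j\le3n/4$. Always sensing channel $j$ shows that $V^*_{\theta_j}\ge1/2+7\epsilon/8$. In any slot, a channel other than $j$ is relieved with probability at most $1/16$. The strategy therefore earns at most $n/2+\epsilon(\E_jN_j+n/16)$ in expectation, and
\[
R_n(\theta_j)\ge n\epsilon\Big(\frac78-\frac34-\frac1{16}\Big)=\frac{n\epsilon}{16}\ge\frac{q^{2d+4}}{16}.
\]
This completes the proof. \qed

\section{Appendix: Proof of Theorem~\ref{th:log}}\label{app:log}
In both parts, $\Theta=\{\theta_0=0,\theta_1,\dots,\theta_m\}$ is a subset of $\epsilon\mathbb Z^d$. There is a reference channel, and there are $m$ memoryless data channels. Channel $j$ has availability $1/2+\epsilon$ under $\theta_j$ and $1/2-\epsilon$ under every other parameter. Assumptions~\ref{a:H} and~\ref{a:smooth} hold with $H=1$, $s=1$ and $L=2$. Let $\bar R$ be the worst-case regret of a given strategy.

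\subsection*{Part (a)}
With the notation of \eqref{eq:Lambda}, take $\epsilon=\Lambda/(4n)$ and $\Theta=\epsilon\{0,\dots,\lceil q_*\rceil\}^d$. Then $m\ge\max(2,\Lambda^2/n)$, and $\Theta$ has diameter at most $\frac12\sqrt{\log(n)/\Lambda}\le1$. Add a query action with reward $0$. Its $\lceil\Lambda\rceil$-th use displays $\theta$, and earlier uses display nothing. The policy $\pi_0$ always queries.

Assumption~\ref{a:region} holds with $c_1=1$. Indeed, take the region $\{\theta\}$ if $t\ge\lceil\Lambda\rceil$. Otherwise take $\Theta$, and note that $\log(n')/t\ge\log(\Lambda)/\Lambda\ge\log(n)/(2\Lambda)$ whenever $n'\ge\max(t,3)$.

Each query costs at least $1/2$, so the strategy makes the revealing query with probability at most $2\bar R/\Lambda$. Modify the strategy so that it senses the reference channel from that slot onward. This adds at most $2n\epsilon\bar R/\Lambda=\bar R/2$ to its regret. Also replace each earlier query by a sensing of the reference channel whose result is ignored. The new strategy never queries, and its worst-case regret $R'$ is at most $3\bar R/2$. Lemma~\ref{lem:change} with $\delta=0$ and $\epsilon/m\le1/(4\Lambda)$ gives
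\[
R'\ge\frac\Lambda{16}\exp(-20R'/\Lambda).
\]
Hence $R'\ge\Lambda/(16e)$ and $\bar R\ge\Lambda/66$. \qed

\subsection*{Part (b)}
Take $m=n^2$ and $\epsilon=\frac14(\log(n)/n)^{1/3}$. By the Gilbert--Varshamov bound, $\{0,1\}^d$ contains at least $e^{d/8}\ge m+1$ words at mutual Hamming distance at least $d/4$, one of which is zero. Let $\Theta$ consist of zero and $m$ other such words, multiplied by $\epsilon$. Use the pilots and the default policy of Section~\ref{sec:memoryless}.

We check Assumption~\ref{a:region} with $c_1=100$ and $c_1'=1$. If $t\epsilon^2\le10^4\log n'$, take the region $\Theta$. Otherwise $n'\ge t\ge\epsilon^{-2}\ge n^{1/3}$, so $m\le(n')^6$ and $t\ge d$. For any two parameters, at least $t/8$ of the observations have means that differ by $\epsilon/8$. By Hoeffding's inequality, the least squares estimator over $\Theta$ is wrong with probability at most $m\exp(-t\epsilon^2/1024)\le1/n'$. Take this single point as the region.

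Let $E_j$ be the event that channel $j$ is sensed at least once. Some $j$ has $\P_0(E_j)\le n/m=1/n$. If $\P_j(E_j)\le1/2$, then $\bar R\ge n\epsilon/2$. Otherwise, stop the history when channel $j$ is first selected, before its state is seen. The event $E_j$ is determined by the stopped history, and only pilots contribute to its divergence. Therefore
\[
\tfrac14\log n\le\tfrac12\log n-\log2\le\kl(\P_j(E_j),\P_0(E_j))\le10(\epsilon/8)^2\,\E_jN_{\rm p}\le\epsilon^2\bar R .
\]
In both cases $\bar R\ge\frac18(\log n)^{1/3}n^{2/3}$. \qed

\end{document}
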